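# Exact Leading Constants for Coding under Bounded Variation on Binary and Growing Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least worst-case redundancy that any model can guarantee against Piecewise Stationary Sources of length $T$ and total variation at most $V$ over $N$ letters. Let $T\to\infty$, with $V$ bounded away from $0$ and $NV=o(T)$. The redundancy is asymptotic to $\sqrt{\kappa TV}$ if $N=2$ and $V=o(T/\log^6T)$, and to $\sqrt{2\kappa NTV}$ if $N\to\infty$. We characterize the constant $\kappa$ by an explicit scalar Riccati equation and prove $\frac12\le\kappa\le1$. For $N,V\to\infty$ we also show that Probability Smoothing with the best fixed parameters has redundancy asymptotic to $\sqrt{eNTV}$, and to $\sqrt{2eNTV}$ without its share factor. In this regime the share factor thus gains exactly a factor $\sqrt2$, and no fixed tuning makes Probability Smoothing asymptotically minimax.

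## 1 Introduction

**Background.** Probability Smoothing (PS) is the elementary model of the PAQ compressors. After each letter it shrinks its distribution by a smoothing rate $\alpha$. It gives most of the freed mass to that letter and shares a fraction $\varepsilon$ among the others.

Mattern [1] analyzed PS against Piecewise Stationary Sources (PWSs). He measured a PWS by the complexity $\mathcal C=1+V$, where $V$ is its total variation in probability mass. His bound is $O(\mathcal C\sqrt{NT\log(NT)})$, and it becomes $O(\sqrt{\mathcal CNT\log(NT)})$ if $\alpha$ may depend on $\mathcal C$. We ask how far this can be improved, either by a better tuning of PS or by a different model.

**Previous Work.** For binary alphabets and $\varepsilon=0$, redundancy $O(S\sqrt T)$ against $S$ segments was shown in [2]. For exp-concave losses with bounded gradients, Baby and Wang [3] obtain regret $\tilde O(T^{1/3}V^{2/3})$, but code length has unbounded gradients.

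The closest work is that of Zhang, Wang, Zhao and Jamieson [4] on portfolio selection. Their results apply to our setting and place the minimax redundancy between $\Omega(\min\{T,\sqrt{NTV}\})$ and $O(N\log T+\sqrt{NTV\log T})$. Their lower bound uses rare letters next to one dominant letter, and so does ours. We know of no earlier determination of a leading constant.

We borrow Shtarkov's formula [5], taut strings from total variation regularization [6, 7], and Poisson sampling, which is common in large-alphabet coding [8]. The best share factor turns out to correspond to the add-$\frac12$ rule [9] applied to discounted counts, as in [10].

**Our Contribution.** Let $T\to\infty$, with $V$ bounded away from $0$ and $NV=o(T)$. We determine the following worst-case redundancies up to a factor $1+o(1)$.

| Model | Redundancy | Further assumptions |
|---|---|---|
| best of all models | $\sqrt{\kappa TV}$ | $N=2$, $V=o(T/\log^6T)$ |
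| best of all models | $\sqrt{2\kappa NTV}$ | $N\to\infty$ |
| best PS with fixed parameters | $\sqrt{eNTV}$ | $N,V\to\infty$ |
| the same, with $\varepsilon=0$ | $\sqrt{2eNTV}$ | $N,V\to\infty$ |

The constant $\kappa\in[\frac12,1]$ is the growth rate of a penalized Shtarkov integral for Poisson processes. We reduce this integral exactly to a Riccati equation. For fixed $N\ge3$ we only obtain bounds that differ by a factor $\sqrt{2N/(N-1)}$.

Sections 2 and 3 fix notation and models. Section 4 treats arbitrary models, Section 5 treats PS, and Section 6 concludes. The appendix proves the numerical bounds on $\kappa$.

## 2 Notation

**Sequences and Code Length.** The alphabet is $\{1,\dots,N\}$ with $N\ge2$, and logarithms are natural. A model that predicts $p_t$ from $x_{<t}$ has code length $\ell(x_{1:T})=\sum_t\log(1/p_t(x_t))$. We write $H$ for entropy and $D(r\,\|\,U)=\sum_xr(x)\log(r(x)/U(x))$. The positive vector $U$ need not be normalized. For a distribution $r$, Jensen's inequality gives
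$$-D(r\,\|\,U)\le\sum_xU(x)-1.\tag{1}$$

**Variation and Ascent.** For $\lambda\in[0,\infty)^B$ let
$$\operatorname{var}(\lambda)=\sum_{j<B}|\lambda_{j+1}-\lambda_j|,\qquad\operatorname{up}(\lambda)=\tfrac12\big(\lambda_1+\operatorname{var}(\lambda)+\lambda_B\big).$$
Let $P_\lambda$ be the law of $B$ independent Poisson counts with means $\lambda_j$.

A *step function* $f:\mathbb R\to[0,\infty)$ has bounded support and finitely many steps, which may be single points. Its *ascent* $\operatorname{up}(f)$ is the sum of its upward jumps. Equivalently, it is the integral over $\xi>0$ of the number of components of $\{f>\xi\}$.

**Channels.** A *channel* is a kernel $K\ge0$ with $\sum_zK(z|y)\le1$. For any family of functions $F_i\ge0$,
$$\sum_z\sup_i\sum_yK(z|y)F_i(y)\le\sum_y\sup_iF_i(y).\tag{2}$$

## 3 The Models

**Piecewise Stationary Sources.** Segments may have length one, so a PWS is a sequence $q=(q_1,\dots,q_T)$ of distributions. It assigns probability $q(x_{1:T})=\prod_tq_t(x_t)$, and its variation is $\sum_{t<T}\|q_{t+1}-q_t\|_1$.

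**Definition 3.1.** The *worst-case redundancy* of a model is the maximum of $\ell(x_{1:T})+\log q(x_{1:T})$ over all sequences and all PWSs of variation at most $V$. Its minimum over all models is $R=R(N,T,V)$.

Models may depend on $N$, $T$ and $V$. Shtarkov's formula [5] states that
$$R=\log\sum_{x_{1:T}}\max_qq(x_{1:T}).\tag{3}$$

**Probability Smoothing.** We use the fixed-parameter model of [1].

**Definition 3.2.** Let $0<\alpha<1$ and $0\le\varepsilon\le1-\frac1N$, and put $\eta=1-\alpha$ and $\gamma=\frac{\varepsilon}{N-1}$. PS starts from a distribution $p_1\ge\gamma$ and updates
$$p_{t+1}(x)=\alpha p_t(x)+\eta\cdot\begin{cases}1-\varepsilon,&x=x_t,\\ \gamma,&x\ne x_t.\end{cases}$$

Equivalently, for some initial distribution $r_1$,
$$p_t=\gamma+(1-N\gamma)r_t,\qquad r_{t+1}(x)=\alpha r_t(x)+\eta\,\mathbf 1\{x=x_t\}.\tag{4}$$

**A Single Rare Letter.** The following problem describes one rare letter after rescaling time. A *configuration* is a finite set $\omega=\{t_1<\dots<t_n\}\subset\mathbb R$. Integrating over configurations means summing over $n\ge0$ and integrating $dt_1\cdots dt_n$.

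**Definition 3.3.** With the supremum taken over step functions, let
$$M(\omega)=\sup_f\,e^{-\int f-\operatorname{up}(f)}\prod_{t\in\omega}f(t),\qquad Z(L)=\int_{\omega\subset[0,L)}M(\omega)\,d\omega,\qquad\kappa=\lim_{L\to\infty}\frac{\log Z(L)}L.$$

Adding step functions shows that $Z(L+L')\ge Z(L)Z(L')$, and $Z\ge1$. By Fekete's lemma the limit exists in $[0,\infty]$, and $Z(L)\le e^{\kappa L}$.

## 4 Analysis

**Outline.** We first evaluate $M$ by duality. The solution splits a configuration into runs whose volumes can be computed, and this identifies $\kappa$. We then pass between Poisson processes and PWSs in both directions. All asymptotic statements use the following assumption.

**Assumption 4.1.** We have $T\to\infty$. The numbers $N$ and $V$ may depend on $T$, with $V$ bounded away from $0$ and $NV=o(T)$.

**The Constant.** A *cluster* is a nonempty configuration whose consecutive gaps are less than $1$. A *schedule* for it is a sequence
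$$t_1=U_0<U_1<\dots<U_n=t_n+1\quad\text{with}\quad t_{i+1}\le U_i\le t_i+1\ \text{ for }0<i<n.$$
The *level* of $t_i$ is $h_i=1/(U_i-U_{i-1})\ge1$. The schedule is *taut* if
$$h_i<h_{i+1}\Rightarrow U_i=t_{i+1}\qquad\text{and}\qquad h_i>h_{i+1}\Rightarrow U_i=t_i+1.\tag{5}$$

**Lemma 4.2 (Taut Schedules).** Every cluster has exactly one taut schedule. If $\omega$ is cut into maximal clusters and each receives its taut schedule, then $M(\omega)=\prod_i(h_i/e)$.

**Proof.** Schedules exist, since we may put each inner $U_i$ at the midpoint of its range. The function $\sum_i\log(U_i-U_{i-1})$ is strictly concave, and it tends to $-\infty$ when a difference tends to $0$. So it has a unique maximizer. Its derivative in $U_i$ is $h_i-h_{i+1}$, so (5) is exactly the optimality condition.

The intervals $(U_{i-1},U_i)\subset[t_i,t_i+1]$ are disjoint, also across clusters. Hence every component $I$ of a set $\{f>\xi\}$ satisfies
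$$\sum_{t_i\in I}1/h_i\le|I|+1.\tag{6}$$
Summing over $I$ and integrating over $\xi$ gives $\sum_if(t_i)/h_i\le\int f+\operatorname{up}(f)$. Since $ae^{-a/h}\le h/e$, we get $M(\omega)\le\prod_i(h_i/e)$.

For the converse let $f(t_i)=h_i$. Let $f=\min\{h_i,h_{i+1}\}$ between neighbours in a cluster, and $f=0$ elsewhere. Every component of $\{f>\xi\}$ has the form $[t_i,t_j]$, and (5) gives $U_{i-1}=t_i$ and $U_j=t_j+1$. So (6) and all later steps are equalities. $\square$

For $h>1$, a *chain* is a vector $z\in[0,h-1]^k$ with $z_{i+1}<z_i+1$ for all $i<k$. We need three volumes:

- $b_k(h)$ is the $k$-dimensional volume of all chains;
- $a_k(h)$ is the $(k-1)$-dimensional volume of those with $z_1=0$;
- $c_k(h)$ is the $(k-2)$-dimensional volume of those with $z_1=0$ and $z_k=h-1$, with $c_1=0$.

By reflection, the chains with $z_k=h-1$ also have volume $a_k(h)$. Define
$$W(h)=\sum_{0\le j\le h}\frac{(-y)^j(h-j)^j}{j!},\qquad\Phi(h,y,v)=\frac{(yW(h-1)+v)^2}{W(h)}-y^2W(h-2)-v^2.\tag{7}$$
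The sum $W$ is familiar from Erlang's formula for the M/D/1 queue.

**Lemma 4.3 (Chain Volumes).** For non-integer $h>1$,
$$\sum_{k\ge1}y^k\big(c_k(h)+2a_k(h)v+b_k(h)v^2\big)=\Phi(h,y,v),$$
and the radius of convergence in $y$ exceeds $1/e$.

**Proof.** Write each constraint as $1-\mathbf 1\{z_{i+1}\ge z_i+1\}$ and expand. Each term splits the vector into independent pieces, within which all increments are at least $1$. A piece with $j$ entries has sign $(-1)^{j-1}$. If $i\in\{0,1,2\}$ of its ends are pinned, its volume is $(h-j)^{j-i}/(j-i)!$ for $j<h$, and $0$ otherwise.

The generating functions of a single piece are therefore $1-W(h)$, $yW(h-1)$ and $-y^2W(h-2)$ for $i=0,1,2$. A possibly empty sequence of unpinned pieces contributes $1/W(h)$. As formal power series,
$$\sum b_ky^k=\frac1{W(h)}-1,\qquad\sum a_ky^k=\frac{yW(h-1)}{W(h)},\qquad\sum c_ky^k=\frac{y^2W(h-1)^2}{W(h)}-y^2W(h-2).$$

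For convergence, consider the random walk with step density $e^{\Delta-1}$ on $\Delta<1$. The probability that it stays in $[0,h-1]$ for $k-1$ steps decays geometrically, uniformly in the starting point. Its density on any chain is at least $e^{-k-h}$. Hence $e^{-k}a_k$ and $e^{-k}b_k$ decay geometrically. Finally, $c_k\le a_{k-1}$. $\square$

**Theorem 4.4 (The Constant).** For $s>0$ let $u_s:[1,\infty)\to[0,\infty]$ be the least solution of the Riccati equation
$$u(h)=\int_h^\infty(y\,\partial_y\Phi)\Big(\xi,\ e^{-1-s/\xi},\ \frac{u(\xi)}\xi\Big)\,d\xi,\tag{8}$$
and let $G(s)=e^{-1-s}+u_s(1)$. Then $G$ is nonincreasing,
$$\kappa=\inf\{s>0:G(s)<s\},\qquad\text{and}\qquad\tfrac12\le\kappa\le1.$$

**Proof.** Give a cluster with $t_1=0$ the *weight* $M(\omega)e^{-s(t_n+1)}$. By Lemma 4.2 this equals $\prod_ih_i\,y(h_i)$, where $y(h)=e^{-1-s/h}$. Let $G(s)$ denote, for now, the integral of the weight over all such clusters. It is nonincreasing in $s$. We relate it to $\kappa$ and then evaluate it.

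*Renewal.* Suppose a configuration in $[0,L)$ has $j\ge1$ maximal clusters. Then $L+1$ is the sum of their spans, each increased by $1$, and of $j+1$ free nonnegative gaps. Hence
$$\int_0^\infty e^{-sL}Z(L)\,dL=\frac1s+\frac{e^s}s\sum_{j\ge1}\Big(\frac{G(s)}s\Big)^j.$$
The left side is finite for $s>\kappa$ and infinite for $s<\kappa$. This gives the formula for $\kappa$.

*Runs.* The one-point cluster contributes $e^{-1-s}$. In larger clusters all levels exceed $1$. Indeed, if $h_i=1$ and $i<n$, then $U_i=t_i+1>t_{i+1}$ and $h_{i+1}>1$, contrary to (5). The case $i>1$ is symmetric.

Cut such a cluster into maximal *runs* of consecutive points of equal level, and regard the level outside the cluster as $0$. In a run of level $h$ put $z_i=h(U_{i-1}-t_i)$. The conditions $t_i\le U_{i-1}$, $U_i\le t_i+1$ and $t_i<t_{i+1}$ say exactly that these numbers form a chain. Condition (5) pins the first entry to $0$ if the preceding level is lower. It pins the last entry to $h-1$ if the following level is lower.

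Conversely, choose run sizes, levels above $1$ that differ for adjacent runs, and chains pinned in this way. These data determine all $U_i$ and $t_i$. The points are also ordered across runs:

- at a rise, $t_{i+1}=U_i>U_{i-1}\ge t_i$;
- at a fall, $t_i=U_i-1<U_{i+1}-1\le t_{i+1}$.

All gaps are at most $1$, and (5) holds. By uniqueness in Lemma 4.2, the data parametrize the clusters bijectively, up to null sets.

*Change of variables.* Fix the run sizes and the pattern of rises and falls. Use as coordinates the value $1/h$ of each run and the numbers $U_{i-1}-t_i$ of the unpinned points.

The pinned points correspond one-to-one to the run boundaries, including the two outer ones. Up to an additive $0$ or $-1$, their positions are the partial sums of $k/h$ over the runs, where $k$ is the run size. So the map to $(t_2,\dots,t_n)$ is affine and triangular, and its Jacobian is the product of the run sizes.

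Now pass to the coordinates $h$ and $z_i$. A run with $k$ points, $i$ of them pinned, contributes
$$(h\,y(h))^k\cdot k\cdot h^{-2}\,dh\cdot h^{-(k-i)}\,dz.$$
Integrate over $z$ and sum over $k$. A run at level $h$ then has density
$$\sum_kk\,y(h)^kc_k(h),\qquad\frac1h\sum_kk\,y(h)^ka_k(h),\qquad\text{or}\qquad\frac1{h^2}\sum_kk\,y(h)^kb_k(h),\tag{9}$$
according to whether $0$, $1$ or $2$ of its neighbours are higher.

*The lowest run.* Let $u(h)$ be the total weight of the clusters whose levels all exceed $h$. Almost every such cluster has a unique lowest run, say at level $\xi$. Deleting it does not change how the other runs are pinned. So each side of it is either empty or carries the data of an arbitrary cluster with levels above $\xi$.

The three densities in (9) therefore enter with factors $1$, $2u(\xi)$ and $u(\xi)^2$. By Lemma 4.3, $u$ solves (8).

The right side of (8) is monotone in $u$. Let $\bar u\ge0$ satisfy (8) with "$\ge$" in place of "$=$". By induction on $j$, it dominates the weight of the clusters with at most $j$ runs. Thus
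$$u\le\bar u,\tag{10}$$
and in particular $u=u_s$. The appendix shows $G(\frac12)>\frac12$ and $G(1)\le1$, which gives the bounds on $\kappa$. $\square$

**From Points to Counts.** For $\theta>0$ let
$$Z_B(\theta)=\sum_{n\in\mathbb N_0^B}\sup_\lambda P_\lambda(n)e^{-\theta\operatorname{up}(\lambda)}.$$

**Lemma 4.5 (Cells).** We have $Z(B/(\theta+2))\le Z_B(\theta)\le Z(B/\theta)\le e^{\kappa B/\theta}$.

**Proof.** Cut $[0,B/\theta)$ into $B$ equal cells and let $f=\theta\lambda_j$ on cell $j$. The density $e^{-\int f}\prod_{t\in\omega}f(t)$ depends only on the cell counts $n$. Its integral over the configurations with these counts is $P_\lambda(n)$. Also $\operatorname{up}(f)=\theta\operatorname{up}(\lambda)$. Restricting Definition 3.3 to such $f$ gives the second inequality.

For the first inequality use cells of length $1/(\theta+2)$, and replace an arbitrary $f$ by its cellwise maximum $g=(\theta+2)\lambda$. Each component of a level set grows by at most two cell lengths. So $\operatorname{up}(g)\le\operatorname{up}(f)$ and $\int g\le\int f+\frac2{\theta+2}\operatorname{up}(f)$. Hence $\int f+\operatorname{up}(f)\ge\int g+\theta\operatorname{up}(\lambda)$, while $f\le g$ on $\omega$. $\square$

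The ascent charges for the first and last value of $\lambda$, whereas the variation of a PWS does not. The next lemma removes almost all of this charge.

**Lemma 4.6 (Free Ends).** For $0<\beta\le1$,
$$\sum_n\sup_\lambda P_\lambda(n)\,e^{-\frac\theta2\operatorname{var}(\lambda)-\beta(\lambda_1+\lambda_B)}\le12\,e^\theta\sqrt B\,\beta^{-3}\,e^{\kappa B/\theta}.$$

**Proof.** Let $Y_{ab}$ be the left side with $\beta=0$ and with $\lambda$ restricted by $\lfloor\lambda_1\rfloor=a$ and $\lfloor\lambda_B\rfloor=b$. Given two such vectors $\lambda,\lambda'$, let $\nu$ be $\lambda$ followed by the reversal of $\lambda'$. Read cyclically, $\nu$ has variation at most $\operatorname{var}(\lambda)+\operatorname{var}(\lambda')+2$.

Rotate a smallest entry of $\nu$ to the front, and subtract $c=\lfloor\min\nu\rfloor\le a$ from all entries. The resulting vector $\mu$ satisfies
$$\operatorname{up}(\mu)\le2+\tfrac12\big(\operatorname{var}(\lambda)+\operatorname{var}(\lambda')\big).$$
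We recover $P_\nu$ from $P_\mu$ by adding independent Poisson counts of mean $c$ and rotating back. There are at most $2B(a+1)$ such channels. So (2) gives
$$Y_{ab}^2\le2B(a+1)e^{2\theta}Z_{2B}(\theta).$$
The sum in the lemma is at most $\sum_{a,b}e^{-\beta(a+b)}Y_{ab}$. Now apply Lemma 4.5 and $\sum_{a,b\ge0}(a+1)e^{-\beta(a+b)}=(1-e^{-\beta})^{-3}\le8\beta^{-3}$. $\square$

**Putting it all Together.**

**Theorem 4.7 (Main Result).** Under Assumption 4.1,
$$(1-o(1))\sqrt{\kappa(N-1)TV}\le R(N,T,V)\le(1+o(1))\sqrt{2\kappa NTV}.$$
Moreover:

(a) if $N\to\infty$, then $R=(1+o(1))\sqrt{2\kappa NTV}$;

(b) if $N=2$ and $V=o(T/\log^6T)$, then $R=(1+o(1))\sqrt{\kappa TV}$.

**Proof.** We prove the two upper bounds and then both lower bounds at once. Implied constants may depend on the parameters that we call fixed.

*Upper bound for every $N$.* Fix $\theta\ge1$. Put
$$B=\Big\lceil\theta\sqrt{TV/(2\kappa N)}\Big\rceil,\qquad\tau=\lceil T/B\rceil,\qquad\tau'=\tau+\tau^{2/3}.$$
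Both $B$ and $\tau$ tend to infinity. Cut time into $B$ nonempty blocks of length at most $\tau$.

Given $q$, let $g_j(x)$ be the maximum of $q_t(x)$ over block $j$. Put $\Gamma_j=\sum_xg_j(x)\ge1$ and $\lambda^x_j=\tau'g_j(x)$. Then
$$\sum_j(\Gamma_j-1)\le V,\qquad\sum_x\operatorname{var}(\lambda^x)\le\tau'V,\qquad\sum_x(\lambda_1^x+\lambda_B^x)\le2\tau'(1+V).$$
The second inequality holds because the block maxima of a letter form a subsequence of its probabilities.

Consider the following channel, which does not depend on $q$. For each block it receives a count for every letter, lists the letters with these multiplicities, and shuffles the list. It outputs as many letters as the block is long, and it fails if the list is too short.

Let the input have law $\prod_xP_{\lambda^x}$. By Chebyshev's inequality a block fails with probability at most $2\tau^{-1/3}$. Given success, its letters are i.i.d. with law $g_j/\Gamma_j$. So the output equals $x_{1:T}$ with probability at least $e^{-o(B)-\tau V}q(x_{1:T})$.

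Combine (2), (3) and Lemma 4.6 with $\beta=1/B$, applied once for each letter:
$$R\le\tau V+o(B)+\frac\theta2\tau'V+\frac{2\tau'(1+V)}B+N\Big(\frac{\kappa B}\theta+O(\log B)\Big)=\Big(1+\frac1\theta+o(1)\Big)\sqrt{2\kappa NTV}.$$
Now let $\theta\to\infty$.

*Upper bound in (b).* Write $z_t=q_t(1)$, so that $\operatorname{var}(z)\le V/2$. Let $n_0=\lceil(T/V)^{2/3}\rceil$. Cut time greedily into pieces of length at most $n_0$ and internal variation at most $n_0^{-1/2}$. There are at most $J=O(T^{1/3}V^{2/3})$ pieces, and $J\log T=o(\sqrt{TV})$ by assumption.

Fix $\theta\ge1$ and $0<\delta<\frac14$. For large $T$ every piece is *low* ($z_t\le2\delta$ throughout), *high* ($z_t\ge1-2\delta$ throughout) or *central* ($\delta\le z_t\le1-\delta$ throughout). Put
$$\tau=\Big\lceil\tfrac2\theta\sqrt{\kappa T/V}\Big\rceil,\qquad\sigma=\frac{(\theta/2+1)\tau}{1-2\delta}.$$
We claim that for a piece of length $n$ and of a given kind,
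$$\log\sum_{x_{1:n}}\sup_zq(x_{1:n})e^{-\sigma\operatorname{var}(z)}\le\frac{\kappa n}{\theta\tau}+O(\log T).\tag{11}$$

*Case 1: the piece is low or, symmetrically, high.* Let $\rho_t=-\log(1-z_t)\le1$, so that $\operatorname{var}(\rho)\le\operatorname{var}(z)/(1-2\delta)$. Cover the piece by $\lceil n/\tau\rceil$ blocks of $\tau$ slots. Let $\lambda_j$ be $\tau$ times the maximum of $\rho_t$ on block $j$.

Our channel throws the count of each block uniformly into its slots. It writes the letter $1$ exactly in the occupied slots, and discards slots beyond the piece. On input $P_\lambda$ it outputs $x_{1:n}$ with probability at least $q(x_{1:n})e^{-\tau\operatorname{var}(\rho)}$. We have $\operatorname{var}(\lambda)\le\tau\operatorname{var}(\rho)$ and $\lambda_j\le\tau$. So (2) and Lemma 4.6 with $\beta=1/\tau$ give (11).

*Case 2: the piece is central.* From a fixed grid of $O(T)$ points in $[\delta,1-\delta]$, choose $a$ with $|a-z_n|\le n_0^{-1/2}$. Let $q^a$ be the stationary source with parameter $a$, and let
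$$S_k=\sum_{t\le k}\frac{\mathbf 1\{x_t=1\}-a}{a(1-a)}.$$
Concavity of the logarithm and summation by parts give
$$\log\frac{q(x_{1:n})}{q^a(x_{1:n})}\le\sum_t(z_t-a)(S_t-S_{t-1})\le2n_0^{-1/2}\max_k|S_k|.$$
Under $q^a$ the increments of $S_k$ are independent, centered and bounded by $1/\delta$. Hoeffding's maximal inequality [11] gives $\Pr(\max_k|S_k|\ge v\sqrt{n_0})\le2e^{-v^2\delta^2/2}$. So each grid point contributes $O(1)$ to the sum, which proves (11).

There are $e^{O(J\log T)}$ ways to choose the pieces and their kinds. Therefore
$$R\le\frac{\sigma V}2+\frac{\kappa T}{\theta\tau}+O(J\log T)\le\frac12\Big(\frac{1+2/\theta}{1-2\delta}+1+o(1)\Big)\sqrt{\kappa TV}.$$
Now let $\theta\to\infty$ and $\delta\to0$.

*Lower bounds: building blocks.* Fix $0<\kappa'<\kappa$. By Lemma 4.5 we can fix $\theta$ and $b$ with $\log Z_b(\theta)>\kappa'b/\theta$. Hence there are a finite set $\Omega\subset\mathbb N_0^b$ and vectors $\lambda(n)$, $n\in\Omega$, such that
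$$Y=\sum_{n\in\Omega}P_{\lambda(n)}(n)e^{-\theta v(n)}>e^{\kappa'b/\theta},\qquad\text{where }v(n)=\operatorname{up}(\lambda(n)).$$
Dividing the summands by $Y$ defines a distribution $\mu$ on $\Omega$. Let $\bar v$ be the mean of $v$ under $\mu$. It is positive because $Y>1$.

For the general bound put $m=N-1$ and $\chi=2$. For (a) put $m=b\lfloor(N-1)/b\rfloor$ and $\chi=1$. Fix $0<\delta<1$ and let
$$k=\Big\lfloor(1-\delta)\sqrt{\frac{TV}{2\chi mb\bar v}}\Big\rfloor,\qquad B=kb,\qquad\tau=\lfloor T/B\rfloor.$$
By Assumption 4.1, $k\to\infty$ and $m/\tau\to0$.

*Lower bounds: the sources.* Take an array $A\in\Omega^{m\times k}$. For each letter $x\le m$, concatenate $A_{x1},\dots,A_{xk}$ and rotate the result cyclically by $x$ places. This gives $n^x\in\mathbb N_0^B$. Form $\lambda^x$ from $\lambda(A_{x1}),\dots,\lambda(A_{xk})$ in the same way. Let $\Lambda=\sum_x\lambda^x$, whose entries are $O(m)$.

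The source $q^A$ has $B$ segments of length $\tau$. In segment $j$, letter $x\le m$ has probability $\lambda_j^x/\tau$, and letter $N$ has probability $1-\Lambda_j/\tau$. In any remaining steps the source emits $N$.

Let $Q(A)=\sum_{x,i}v(A_{xi})$. The letters $x\le m$ contribute at most $(2Q+O(m))/\tau$ to the variation of $q^A$. Letter $N$ contributes at most $(\operatorname{var}(\Lambda)+O(m))/\tau$, and $\operatorname{var}(\Lambda)\le2Q$.

Now draw the entries of $A$ independently from $\mu$. Then $Q/(mk)\to\bar v$ in probability. In case (a) every rotation modulo $b$ occurs equally often, so all $\Lambda_j$ have the same mean. Each is a sum of $m$ independent bounded variables. Thus $\mathbb E\operatorname{var}(\Lambda)=O(k\sqrt m)=o(mk)$.

In both cases we obtain a set $\mathcal G$ of arrays, of probability at least $\frac12$, on which $Q=(1+o(1))mk\bar v$ and the variation of $q^A$ is at most
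$$(2\chi+o(1))\frac{mk\bar v}\tau=\big((1-\delta)^2+o(1)\big)V\le V.$$

*Lower bounds: the Shtarkov sum.* Let $E_A$ be the set of sequences in which each letter $x\le m$ occurs $n^x_j$ times in segment $j$, and all other positions hold $N$. These sets are disjoint.

Let $n_j=\sum_xn_j^x=O(m)$. In segment $j$, the ratio of the multinomial probability of these counts to their Poisson probability is
$$\frac{\tau!}{(\tau-n_j)!\,\tau^{n_j}}\Big(1-\frac{\Lambda_j}\tau\Big)^{\tau-n_j}e^{\Lambda_j}\ge e^{-O(m^2/\tau)}=e^{-o(m)}.$$
Hence $q^A(E_A)\ge e^{-o(mk)}\,Y^{mk}e^{\theta Q(A)}\Pr(A)$. Sum over $A\in\mathcal G$ and use (3). By the AM–GM inequality,
$$R\ge mk(\log Y+\theta\bar v-o(1))\ge(2-o(1))\,mk\sqrt{\theta\bar v\log Y}\ge(1-\delta-o(1))\sqrt{\frac{2\kappa'mTV}\chi}.$$
Letting $\delta\to0$ and $\kappa'\to\kappa$ gives both lower bounds. $\square$

**Discussion.** For stationary sources over a fixed alphabet, every free parameter costs the same to first order. By analogy one might expect $R\sim c\sqrt{(N-1)TV}$ with a single constant $c$. Theorem 4.7 rules this out, since the constant grows by $\sqrt2$ between $N=2$ and $N\to\infty$.

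The proof shows why. With two letters, the dominant letter must mirror every move of the rare one, which uses half of the variation. With many rare letters, their rises and falls can be made to cancel.

An uncertified numerical integration of (8) suggests $\kappa\approx0.69$. None of our results relies on this value.

## 5 The Limits of Probability Smoothing

**Tuning.** We first sharpen the guarantee of [1]. We compare PS with an upper envelope of the source that decays no faster than PS forgets.

**Lemma 5.1 (Upper Bounds).** Let $p_1$ be uniform. The worst-case redundancy of PS is at most
$$\frac{(N+2)\eta T}2+\frac{e(V+4)}{2\eta}\qquad\text{if }\varepsilon=\frac{(N-1)\eta}{2+N\eta},$$
and at most
$$NT\log\frac1\alpha+\eta T+\frac{e(V+4)}{2\eta}\qquad\text{if }\varepsilon=0.$$

**Proof.** *Reduction to entropies.* Let $a_t=\alpha r_t(x_t)$ and $\Delta_t=(H(r_{t+1})-\alpha H(r_t))/\eta$. By concavity and (4),
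$$-\log\Big(a_t+\frac\eta2\Big)\le-\frac1\eta\int_{a_t}^{a_t+\eta}\log z\,dz=\Delta_t+1+\frac{\alpha\log\alpha}\eta\le\Delta_t+\eta.$$
For the first choice of $\varepsilon$ we have $p_t=(r_t+\eta/2)/(1+N\eta/2)$. The code length is then at most $\sum_t\Delta_t+(N+2)\eta T/2$.

For $\varepsilon=0$ we have
$$-\log p_t(x_t)\le-\log a_t=-\log(a_t+\eta)+\sum_x\log\frac{r_{t+1}(x)}{\alpha r_t(x)}.$$
Summed over $t$, the last term telescopes to at most $NT\log(1/\alpha)$, because $r_1$ is uniform. In both cases it remains to show that
$$\eta\sum_t\big(\Delta_t+\log q_t(x_t)\big)\le e(V/2+2).\tag{12}$$

*The envelope.* Define, letter by letter,
$$U_0=r_1,\qquad U_t=\max\{q_t,\alpha U_{t-1}\},\qquad\rho_t=U_t(U_{t-1}/U_t)^{1/\eta}.$$
We claim that
$$\eta(\rho_t-q_t)\le e\,(U_{t-1}-U_t)^+.\tag{13}$$
Note that $\alpha^{-\alpha/\eta}\le e$. If $U_t=\alpha U_{t-1}$, then $\rho_t\le eU_{t-1}$, which gives (13). Otherwise $U_t=q_t$ and $z=U_{t-1}/U_t<1/\alpha$. The mean value theorem then gives $\eta(z^{1/\eta}-1)\le e(z-1)^+$, which is (13).

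*Telescoping.* By (4),
$$\eta\big(\Delta_t+\log U_t(x_t)\big)=\alpha D(r_t\|U_t)-D(r_{t+1}\|U_t).$$
Also $\alpha D(r_t\|U_t)-D(r_t\|U_{t-1})=-\eta D(r_t\|\rho_t)$ and $D(r_1\|U_0)=0$. Using $q_t\le U_t$, then (1) and (13), the left side of (12) is at most
$$-\eta\sum_tD(r_t\|\rho_t)-D(r_{T+1}\|U_T)\le e\sum_x\Big(U_T(x)+\sum_t\big(U_{t-1}(x)-U_t(x)\big)^+\Big).$$
The sum over $x$ equals $\sum_xU_0(x)=1$ plus the total increase of $U$. The increase at $t=1$ is at most $1$. For $t\ge2$ we have $(U_t-U_{t-1})^+\le(q_t-q_{t-1})^+$, and these terms sum to at most $V/2$. This proves (12). $\square$

**Worst-Case Inputs.** Explicit inputs show that both bounds are sharp after tuning.

**Theorem 5.2 (Best Tuning).** Let Assumption 4.1 hold, and let $N\to\infty$ and $V\to\infty$. The infimum over fixed parameters $(\alpha,\varepsilon,p_1)$ of the worst-case redundancy of PS is $(1+o(1))\sqrt{eNTV}$. Under the restriction $\varepsilon=0$ it is $(1+o(1))\sqrt{2eNTV}$.

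**Proof.** For the upper bounds take $\eta=\sqrt{eV/(NT)}$ and $\eta=\sqrt{eV/(2NT)}$, respectively, in Lemma 5.1.

For the lower bounds put $S=\sqrt{NTV}$ and $\delta=S/T\to0$, and note that $N=o(S)$. We may assume that the worst-case redundancy is at most $3S$.

*Constant input.* Repeat a letter $x$ with $p_1(x)\le\frac12$. The competitor pays nothing, while PS pays at least $1-p_t(x)\ge\max\{\varepsilon,\alpha^{t-1}/2\}$ in step $t$. Thus $\varepsilon T\le3S$ and $\min\{T,1/\eta\}/4\le3S$. For large $T$ we get
$$N\gamma\le6\delta\qquad\text{and}\qquad1/\eta\le12S.$$

*Cyclic input.* Starting from any state $r$, feed PS with $T'$ letters of $12\dots N\,12\dots N\dots$. Let the competitor be uniform, and put $\zeta=(N-1)\eta/2$. Counting time from the start of this input,
$$r_t(x_t)-\alpha^{t-1}r(x_t)\le\frac{\eta\alpha^{N-1}}{1-\alpha^N}=\Big(\sum_{0\le i<N}\alpha^{-i}\Big)^{-1}\le\frac1{N(1+\zeta)}.$$
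The redundancy of step $t$ is at least $1-Np_t(x_t)=(1-N\gamma)(1-Nr_t(x_t))$. Moreover $N\sum_t\alpha^{t-1}r(x_t)\le N/(1-\alpha^N)\le N+1/\eta$. So this input causes redundancy at least
$$(1-N\gamma)\frac{\zeta T'}{1+\zeta}-N-\frac1\eta.\tag{14}$$
Taking $T'=T$ shows that $N\eta=O(\delta)$.

*Bursts.* Let $h=\sqrt\delta/N$ and $n=\lceil eh/\eta\rceil$, so that $n\to\infty$. A *pause* consists of $\lceil\log(1/\delta)/\eta\rceil$ copies of the letter $N$. After a pause, $\sum_{x<N}r(x)\le\delta$. An *episode* is the burst $1^n2^n\dots(N-1)^n$ followed by a pause.

During the burst the competitor gives probability $h$ to the current letter and $1-h$ to $N$. During pauses it gives probability $1$ to $N$. An episode thus has variation $2Nh=2\sqrt\delta$ and costs the competitor $(N-1)n\log(1/h)$.

Let an episode follow a pause, starting in state $r$. PS gives the $j$-th copy of $x$ probability at most $\gamma+r(x)+j\eta$. We have $\delta/N=o(n\eta)$. By Jensen's inequality over $x$, the burst costs PS at least
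$$-(N-1)\sum_{j=1}^n\log\big(O(\delta/N)+j\eta\big)=(N-1)n\Big(\log\frac1h-o(1)\Big).$$
After the burst, $1-r(N)\ge1-\alpha^{(N-1)n}=(1-o(1))Nn\eta$. The following pause therefore costs PS at least
$$(1-N\gamma)\sum_t(1-r_t(N))\ge(1-o(1))Nn.$$
So each episode causes redundancy at least $(e-o(1))Nh/\eta$.

*Combination.* Let $V'=\min\{V-2,\,2\eta S\}\ge\frac16$. Begin the input with a pause and $\lfloor V'/(2\sqrt\delta)\rfloor$ episodes. This takes $O(S\log(1/\delta)/\sqrt\delta)=o(T)$ steps and causes redundancy at least $(e/2-o(1))V'/\eta$.

If $V'=2\eta S$, fill the rest of the input with $N$. The redundancy is then at least $(e-o(1))S$, which suffices because $e>\sqrt{2e}$.

Otherwise $V'=V-2$. Spend the remaining variation on a switch to the uniform distribution, and fill the input cyclically. By (14) the redundancy is at least
$$(1-o(1))\Big(\frac{eV}{2\eta}+\frac{N\eta T}2\Big)\ge(\sqrt e-o(1))S.$$

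If $\varepsilon=0$, continue instead with $T'=T-o(T)$ copies of $N$. End with $12\dots(N-1)$, on which the competitor is uniform. By AM–GM, PS gives this ending probability at most $(\alpha^{T'}/(N-1))^{N-1}$. This adds redundancy at least $(N-1)\eta T'-1$. The total is at least
$$(1-o(1))\Big(\frac{eV}{2\eta}+N\eta T\Big)\ge(\sqrt{2e}-o(1))S.\qquad\square$$

**Discussion.** Under the assumptions of Theorem 5.2, the best fixed tuning of PS exceeds the minimax redundancy by the limiting factor
$$\sqrt{e/(2\kappa)}\in[1.16,\ 1.65].$$
The share factor that attains this has order $\sqrt{NV/T}$, which is much larger than the value $1/T$ used in [1]. The last step of the proof shows what it protects against: without sharing, PS pays for the whole absence of a letter when that letter returns.

## 6 Conclusion

In the ranges of Theorem 4.7 we determined the leading term of the minimax redundancy under bounded variation, for binary and for growing alphabets. A single constant, given by the Riccati equation (8), governs both cases. When the alphabet and the variation both grow, we also determined what fixed-parameter PS can achieve, with and without its share factor.

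The exact constant for fixed $N\ge3$ remains open. Our PS lower bound does not cover time-varying parameters. Finally, the minimax upper bounds rest on Shtarkov's code, and we do not know an efficient model that attains $\kappa$.

## A Bounds on the Constant

**Lemma A.1.** We have $G(\frac12)>\frac12$.

**Proof.** Let $y=e^{-1-1/(2h)}$ and $u=u_{1/2}$. All terms of the series in (8) are nonnegative, so we may keep any of them.

Counting only chains whose increments lie in $(0,1)$ gives $\int_2^\infty c_k\,dh\ge1-1/(k-1)!$. Hence
$$u(2)\ge\sum_{k=3}^5ke^{-5k/4}\Big(1-\frac1{(k-1)!}\Big)>0.066.$$

On $(1,2)$ we have $c_2=1$, $c_3=h-1$ and $a_1=1$. The function $2y^2+3y^3(h-1)$ is increasing there. By Jensen's inequality, applied to each term, its integral is at least $e^{-2}+12e^{-6}>0.165$. So $u(h)\ge0.066+0.165(2-h)$ on $[1,2]$.

The term $2y\,u(h)/h$ then adds at least
$$2e^{-3/2}\big(0.066\log2+0.165(2\log2-1)\big)>0.048$$
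to $u(1)$. Therefore $G(\frac12)>0.223+0.066+0.165+0.048>\frac12$. $\square$

**Lemma A.2.** We have $G(1)\le1$.

**Proof.** We construct a function $\bar u$ to which (10) applies.

*A delay equation.* Evaluate $W$ at $y=1/e$, and put $w(h)=e^hW(h)$ and $d(h)=w(h)-w(h-1)$. Differentiating (7) gives $w'=d$ at positive non-integers.

On $[1,2]$ we have $d=e^{h-1}(e-h)\in[e-1,e^{e-2}]$. For $h\ge2$, the continuous function $d$ equals its average over $[h-1,h]$. Hence, for all $h\ge1$,
$$1.7<d<2.1\qquad\text{and}\qquad w\ge\max\{e,\,1.7h\}.$$

*The supersolution.* Let $z=hd$, $g=e-1+z/e$ and $\bar u=e^{-h}g$. Since $ke^{-k/h}\le h/e$, Lemma 4.3 bounds the integrand of (8), for $s=1$ and $u=\bar u$, by
$$\frac he\,\Phi\Big(h,\frac1e,\frac{\bar u}h\Big)=e^{-h-1}\Big(-hd'+2g+\frac{(z-g)^2}{hw}-\frac{e^{-h}g^2}h\Big).$$
On the other hand, $-\bar u'=e^{-h-1}(eg-d-hd')$ and $\bar u(\infty)=0$. So it suffices to show
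$$(e-2)g-d+\frac{e^{-h}g^2}h\ge\frac{(z-g)^2}{hw}.\tag{15}$$
We use $(e-2)g\ge1.23+0.26z$ and $(z-g)^2=(1-1/e)^2(z-e)^2\le0.4(z-e)^2$.

*Case 1: $1\le h\le2$.* By AM–GM, $g^2/h\ge4(e-1)d/e>4.29$. So the left side of (15) exceeds $1.23-0.74\cdot2.1+4.29e^{-2}>0.25$. Since $(z-e)^2/h\le1.1$, the right side is at most $0.44/e<0.17$.

*Case 2: $h\ge2$.* Here $z>e$ and $(z-e)/h^2\le d^2/(4e)<0.41$. So the right side of (15) is at most $0.1(z-e)$. The left side exceeds this by at least $1.5+0.16z-d\ge1.5-0.68d>0$.

By (10), $G(1)\le e^{-2}+\bar u(1)=e^{-2}+(1-e^{-2})=1$. $\square$
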